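# How Much Is Learned When Learning Is Incomplete?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian decision maker who chooses the regressor in $y=\alpha+\beta x+\varepsilon$ by a smooth transversal rule collects only finitely much information about the slope. We determine the tail of this random amount for rules that depend on the posterior mean. The tail is governed by the shape of the curves of beliefs that lead to the same action. These curves are straight lines exactly when the rule locally maximizes a risk-neutral payoff. In that case, unless the prior is too diffuse or freezes the action, the probability that beliefs stay near the prior mean and terminal precision exceeds $v$ is of exact order $v^{-3/2}$. For a rule linear in the slope, no restriction on the path of beliefs is needed. If the curves bend, the exponent drops below one and is governed by a Cramér root. Total information, although finite, then has infinite mean, and so does the date of the last substantial change of action.

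## 1 Introduction

A decision maker who observes
$$y_t=\alpha+\beta x_t+\varepsilon_t$$
and picks each $x_t$ in light of its current beliefs designs its own sample. Kaji, Kandori and Yamamoto (2026a), henceforth KKY, prove that this sample is too poor to identify the slope. If the action is a smooth function of the posterior and satisfies a transversality condition, the posterior precision of $\beta$ almost surely stops at a finite value $V_\infty$. That value is random, so two decision makers with the same prior and rule can finish with very different amounts of evidence. How much can a fortunate one learn?

We show that $V_\infty$ has a heavy tail, whose exponent is decided by a feature of the rule that plays no part in whether learning is complete. Let the action be $h(a,b)$, where $(a,b)$ is the posterior mean. Transversality is a first-order condition on $h$. The tail depends on a second-order one, namely whether the level curves of $h$ are straight.

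If they are straight, then along paths on which beliefs stay near the prior mean,
$$P(V_\infty>v)\asymp v^{-3/2}.$$
The exponent depends on neither the rule nor the prior, provided that the prior is not too diffuse and the action moves at all. Terminal precision has a finite mean and an infinite variance.

If the level curves bend, however slightly, the exponent is smaller than one, and terminal precision has infinite mean. The cause is a rare late event. After sitting near an incorrect belief for $t$ periods, the decision maker can jump to a different action within about $\log t$ periods. Its long record at the old action then serves as a control group, and it acquires precision of order $t$.

The distinction has an economic meaning. Level curves are straight exactly when the rule locally maximizes a payoff that is affine in the outcome. So the myopic advertiser and the myopic monopolist of KKY obey the three-halves law, while their certainty-equivalent central bank has infinite expected information.

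Our results quantify a literature on whether learning fails. Lai and Robbins (1982), den Boer and Zwart (2014) and Keskin and Zeevi (2018) show that certainty-equivalent rules can fail with positive probability, and Kiefer and Nyarko (1989) study limit beliefs under optimal control. KKY obtain failure with probability one, and Kaji, Kandori and Yamamoto (2026b) extend this to forward-looking policies. We know of no earlier determination of the tail of $V_\infty$. We borrow two tools from KKY: our adjusted gap modifies the shifted gap of their Section S2, and we use their fractional-moment contraction. The new points are that the adjusted gap has no additive forcing exactly when the rule is straight, and a Lyapunov function that converts its martingale property into two-sided tail bounds.

The exponent for curved rules involves the root that governs random linear recursions (Kesten, 1973; Goldie, 1991). Benhabib and Dave (2014) use such recursions to obtain fat tails under adaptive learning, and Cho, Williams and Sargent (2002) study escapes from self-confirming equilibria. Their learners discount old data at a constant rate. Ours is an exact Bayesian, and its escapes are informative because it forgets nothing.

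Section 2 sets out the model, and Section 3 states and interprets the results. The Appendix contains the proofs.

## 2 Model

At each date $t=1,2,\dots$, the decision maker chooses $x_t$ in an interval $X\subseteq\mathbb R$ and observes $y_t=\alpha+\beta x_t+\varepsilon_t$. The shocks are i.i.d. $N(0,1)$ and independent of $(\alpha,\beta)$, which is drawn from a nondegenerate Gaussian prior. All probabilities refer to this prior-predictive law.

### 2.1 Posterior beliefs

The posterior is Gaussian with mean $\theta_t=(a_t,b_t)$. As in KKY, write its covariance as
$$\Sigma_t=\begin{pmatrix}A_t^{-1}+\bar x_t^2/V_t&-\bar x_t/V_t\\-\bar x_t/V_t&1/V_t\end{pmatrix}.$$
Here $A_t=A_0+t$ is the effective sample size, $\bar x_t$ is the average action, and $V_t$ is slope precision. With the action gap $D_t=x_{t+1}-\bar x_t$,
$$\bar x_{t+1}=\bar x_t+\frac{D_t}{A_{t+1}},\qquad V_{t+1}=V_t+\frac{A_t}{A_{t+1}}D_t^2.$$
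Thus $V_{t+1}$ is known at date $t$, and $V_t$ increases to a limit $V_\infty$.

We work with two quantities that stay fixed while an action is repeated:
$$M_t=A_tD_t,\qquad S_t=V_t+A_tD_t^2=V_0+A_0(\bar x_0-x_{t+1})^2+\sum_{j\le t}(x_j-x_{t+1})^2.\tag{1}$$
The second is the precision that would result from keeping the action $x_{t+1}$ forever. If the action changes by $\delta=x_{t+2}-x_{t+1}$, then
$$M_{t+1}=M_t+A_{t+1}\delta,\qquad S_{t+1}=S_t+2M_t\delta+A_{t+1}\delta^2.\tag{2}$$
The standardized prediction errors $\eta_t$ are i.i.d. $N(0,1)$ (KKY, Lemma A.1), and Bayes' rule reads
$$\theta_{t+1}-\theta_t=\frac{\eta_{t+1}}{\Lambda_t}\,(S_t-x_{t+1}M_t,\ M_t),\qquad \Lambda_t=\sqrt{A_tV_tA_{t+1}V_{t+1}}.\tag{3}$$

### 2.2 Decision rules and curvature

A decision rule is a Borel map $h:\mathbb R^2\to X$, and $x_{t+1}=h(\theta_t)$. Where $h$ is smooth, put
$$\gamma=h_b-h\,h_a,\qquad K=h_b^2h_{aa}-2h_ah_bh_{ab}+h_a^2h_{bb}.$$
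The first is KKY's response coefficient. The second is, up to sign, $|\nabla h|^3$ times the curvature of the level curve of $h$.

**Definition 1 (Straight and curved rules).** The rule is *regular* at the prior mean $\theta_0$ if it is $C^3$ near $\theta_0$ and $\gamma_0=\gamma(\theta_0)\ne0$. A regular rule is *straight* at $\theta_0$ if $K=0$ on a neighborhood of $\theta_0$. It is *curved* at $\theta_0$ if $K(\theta_0)\ne0$.

For a regular rule and beliefs near $\theta_0$, the *adjusted gap* is
$$N_t=M_t+\phi(\theta_t)S_t,\qquad \phi=h_a/\gamma.$$
It vanishes exactly when the direction of revision in (3) is tangent to the level curve of $h$. If the rule depends only on $b$, then $N_t=M_t$.

The next result, proved in Appendix A, identifies the straight rules.

**Proposition 2 (Straightness and risk neutrality).** *A rule that is regular at $\theta_0$ is straight there if and only if, for some $C^2$ functions $U_0$ and $U_1\ne0$ and all $(a,b)$ near $\theta_0$, the action $h(a,b)$ is a local maximizer of $U_0(x)+U_1(x)(a+bx)$.*

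### 2.3 Examples

The examples are those of KKY. We describe them where the action is interior.

**Example 1 (Advertising).** The payoff $y-x^2/2$ gives $h=b$. The rule is straight, with $\gamma=1$.

**Example 2 (Pricing).** The payoff $(x-k)y$ gives $h=k/2-a/(2b)$ for $b<0$. The beliefs that lead to the price $x$ lie on the line $a=(k-2x)b$. The rule is straight wherever $\gamma=-(h-k)/(2b)$ is nonzero.

**Example 3 (Inflation).** The certainty-equivalent rule for the loss $(y-y^*)^2+\omega x^2$ is $h=b(y^*-a)/(b^2+\omega)$, with $\gamma=\omega(y^*-a)/(b^2+\omega)^2$. The beliefs that lead to $x\neq0$ lie on the hyperbola $a=y^*-x(b+\omega/b)$. The rule is curved wherever $h\ne0$.

### 2.4 Localization and the Cramér root

Our assumptions concern the rule near $\theta_0$. Elsewhere it is arbitrary and might even learn completely. Upper bounds therefore refer to the event
$$\mathcal E_r=\{|\theta_t-\theta_0|<r\text{ for every }t\}.$$
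By Doob's inequality, $P(\mathcal E_r)\ge1-\operatorname{tr}\Sigma_0/r^2$, so this event is nearly certain under a concentrated prior.

KKY show that $V_\infty=\infty$ almost surely forces $\theta_t\to(\alpha,\beta)$ (Lemma 3). They also show that $V_\infty=\infty$ has probability zero on the set of parameters at which the rule is regular (Theorem 5). Hence $V_\infty<\infty$ almost surely on $\mathcal E_r$ for small $r$. We use this fact only for interpretation.

For $g\ne0$ and $Z\sim N(0,1)$, define the *Cramér root*
$$\nu^*(g)=\max\{\nu\ge0:\ E|1+gZ|^\nu\le1\}.$$

**Lemma 3 (Cramér root).** *The function $\nu^*$ takes values in $[0,1)$, is continuous and nonincreasing in $|g|$, and tends to one as $g\to0$. The moment $E|1+gZ|^\nu$ is below one for $0<\nu<\nu^*(g)$ and above one for $\nu>\nu^*(g)$.*

The proof is in Appendix A. Numerically, $\nu^*(g)>0$ for $|g|$ below about $1.56$, and $\nu^*(g)>1/2$ for $|g|$ below about $0.97$. No proof uses these values.

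## 3 Main Results

### 3.1 The three-halves law

We begin with straight rules. The proof of the following theorem is in Appendix B.

**Theorem 4 (Three-halves law).** *Let $h$ be straight at $\theta_0$, and fix $\underline V>0$ with $\nu^*(\gamma_0/\underline V)>0$. There is $\bar r>0$ such that the following hold for every prior with mean $\theta_0$, $V_0\ge\underline V$ and $N_0\ne0$.*

*(i) For every $r\in(0,\bar r)$ there are $c,C>0$ such that*
$$c\,v^{-3/2}\le P(V_\infty>v,\ \mathcal E_r)\le C\,v^{-3/2}\qquad(v\ge1).$$

*(ii) If $X=\mathbb R$ and $h(a,b)=\ell+\gamma_0b$, then bounds of the same form hold for $P(V_\infty>v)$.*

The condition $N_0\ne0$ removes one hypersurface of priors. On it, the posterior mean slides along a level line and the action does not move.

To see where the exponent comes from, take $h=b$. By (2) and (3),
$$M_{t+1}=M_t\Bigl(1+\frac{A_{t+1}}{\Lambda_t}\,\eta_{t+1}\Bigr)\approx M_t\Bigl(1+\frac{\eta_{t+1}}{V_t}\Bigr).$$
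So $M_t$ is a martingale that rarely changes sign, and learning ends as it dies out. A decision maker who is still learning at precision $v$ revises its slope on the scale $v^{-1/2}$, so its action gap has that size. Each period then adds $1/v$ to its precision, and accumulating $v$ takes $v^2$ periods. By that time $M=AD$ has size $v^{3/2}$. A fair gamble reaches $v^{3/2}$ before ruin with probability of order $v^{-3/2}$.

This heuristic presumes that no other schedule reaches precision $v$ more cheaply. The main work of the proof is to exclude such schedules. Section 3.2 shows that they exist as soon as the rule is curved.

**Corollary 5 (Accuracy and knowledge).** *Under the hypotheses of Theorem 4(i), for $p>0$, $E[V_\infty^p;\mathcal E_r]$ is finite if and only if $p<3/2$. As $\epsilon\to0$,*
$$P(|b_\infty-\beta|<\epsilon,\ \mathcal E_r)\asymp\epsilon,\qquad P(V_\infty^{-1/2}<\epsilon,\ \mathcal E_r)\asymp\epsilon^3.$$

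Thus nearly all decision makers who end within $\epsilon$ of the true slope are there by luck. At most a fraction of order $\epsilon^2$ of them have a posterior standard deviation that small.

### 3.2 Curved rules

Put $\chi(V)=\max\{2\nu^*(\gamma_0/V)-1,\,0\}$. By Lemma 3, $\chi(V)<1$ for every $V$. The proof of the next theorem is in Appendix C.

**Theorem 6 (Infinite expected information).** *Fix any prior, and let $h$ be curved at its mean. For every $\epsilon>0$ and every sufficiently small $r$, there are $c,C>0$ such that*
$$c\,v^{-\chi(S_0)-\epsilon}\le P(V_\infty>v,\ \mathcal E_r)\le C\,v^{-\chi(V_0)+\epsilon}\qquad(v\ge1).$$
*In particular, $E[V_\infty^p;\mathcal E_r]=\infty$ for some $p<1$.*

If the prior's average action equals the first action, then $S_0=V_0$. The two bounds then identify the exponent as $\chi(V_0)$, up to an error that vanishes with $r$. If $\nu^*(\gamma_0/S_0)\le1/2$, terminal precision has no finite moment of positive order.

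The intuition is as follows. While an action is repeated, the posterior mean moves along a straight line. This line can lie inside a level set of a straight rule, but it can only touch a level set of a curved one. So the adjusted gap cannot die out. When it is small, it obeys approximately
$$N_{t+1}\approx\Bigl(1+\frac{\gamma\,\eta_{t+1}}{V_t}\Bigr)N_t+\frac{K}{\gamma^3A_t}\Bigl(V_t\eta_{t+1}+\frac\gamma2\eta_{t+1}^2\Bigr).$$
The last term keeps $N_t$ at size $1/t$, whereas a visible change of action requires size $t$. A run of shocks supplies the factor $t^2$ with probability about $t^{-2\nu^*}$. Comparing the new action with the $t$ old observations then gives precision of order $t$. Summing over $t\ge v$ yields $v^{1-2\nu^*}$.

### 3.3 The last revision

The two kinds of rules also differ in observable behavior. On $\mathcal E_r$ the action converges to a limit $x_\infty$. Let
$$L_\delta=\sup\{t:\ |x_{t+1}-x_\infty|>\delta\},\qquad \sup\emptyset=0.$$

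**Theorem 7 (Late revisions).**

*(i) Under the hypotheses of Theorem 4(i), for every $\delta>0$ there are $c,C>0$ such that*
$$P(L_\delta\ge n,\ \mathcal E_r)\le C\exp(-c\,n^{1/3})\qquad(n\ge1).$$

*(ii) Under the hypotheses of Theorem 6, there are $\delta,c>0$ such that*
$$P(L_\delta\ge n,\ \mathcal E_r)\ge c\,n^{-\chi(S_0)-\epsilon}\qquad(n\ge1).$$

The two parts are proved in Appendices B and C. On $\mathcal E_r$, the date at which a straight rule settles has all moments. For a curved rule and small $\delta$, it has infinite mean.

### 3.4 Applications

**Example 1 (continued).** For an advertiser without spending limits, $P(V_\infty>v)\asymp v^{-3/2}$ whenever $b_0\ne\bar x_0$ and $\nu^*(1/V_0)>0$. The last condition means a prior slope variance below about $1.56$. With spending limits or another smooth cost with positive second derivative, Theorem 4(i) applies when the first action is interior.

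**Example 2 (continued).** The seller's rule is nonlinear and depends on the intercept, yet it has the same exponent. Theorem 4(i) applies when $b_0<0$, the first price is interior and differs from $k$, $N_0\ne0$, and $V_0$ is not too small.

**Example 3 (continued).** With a compact action interval, KKY show that this bank has $V_\infty<\infty$ almost surely. By Theorem 6, $E[V_\infty]=\infty$ under every prior for which its first action is interior and nonzero.

## 4 Conclusion

Smoothness and transversality make the information generated by a rule finite, and curvature determines its tail. Risk-neutral myopic optimizers share the exponent $3/2$ and settle quickly. Curved rules have an exponent below one and remain liable to late revisions.

We have treated rules that depend on the posterior mean, under the prior-predictive law. The upper bounds are local except for the linear rule. We have not determined the tail at a fixed true parameter, for rules that use the posterior covariance, or for straight rules with priors so diffuse that the Cramér root is zero.

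## Appendix A. Posterior foundations

Write $E_t$ and $P_t$ for conditioning on the history at date $t$, and $\Delta Y_t=Y_{t+1}-Y_t$. In one-step formulas we drop the subscript $t$ and write $\eta=\eta_{t+1}$. Throughout, $h$ is regular at $\theta_0$, $V_0\ge\underline V$, and $r$ is small. For curved rules take $\underline V=V_0$.

Constants in one-step and pathwise estimates do not depend on $r$ or the date. They depend on the prior only through $\theta_0$ and $\underline V$. Constants in the final probability bounds may depend on $r$ and the prior.

### A.1 Proofs of Proposition 2 and Lemma 3

Near $\theta_0$, define the vector fields $\mathbf n=(-h,1)$ and $\boldsymbol\tau=(h_b,-h_a)/\gamma=(1+h\phi,-\phi)$, and put $\kappa=K/\gamma^3$. Then $\det(\boldsymbol\tau,\mathbf n)=1$ and
$$\nabla h\cdot\mathbf n=\gamma,\qquad \nabla h\cdot\boldsymbol\tau=0,\qquad \boldsymbol\tau^\top\nabla^2h\,\boldsymbol\tau=\gamma\kappa,\qquad \nabla\phi\cdot\boldsymbol\tau=\kappa.\tag{A.1}$$
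For the last identity, differentiate $\nabla h=\gamma\,(\phi,1+h\phi)$ along $\boldsymbol\tau$ and take the inner product with $\boldsymbol\tau$. If the rule is straight, $h$ and $\phi$ are constant along the integral curves of $\boldsymbol\tau$. So is $\boldsymbol\tau$ itself, and these curves are the segments $\theta+s\boldsymbol\tau(\theta)$.

*Proof of Proposition 2.* The first-order condition is
$$U_0'(x)+U_1'(x)(a+bx)+U_1(x)b=0.$$
For fixed $x$ it defines a line, so a rule that satisfies it is straight.

Conversely, let the rule be straight. Both $\phi$ and $\phi\cdot(a+bh)+b$ have zero derivative along $\boldsymbol\tau$. Near $\theta_0$ they are therefore $C^2$ functions $f_1(h)$ and $f_2(h)$. Solve $U_1'=f_1U_1$ and $U_0'=-f_2U_1$, with $U_1$ of the sign of $\gamma_0$. Then $h$ satisfies the first-order condition. Differentiating that condition along $\mathbf n$ shows that the second derivative of the objective is $-U_1/\gamma<0$. ∎

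For $p>0$ and all real $z$,
$$|1+z|^p=1+pz+\tfrac12p(p-1)z^2+O(|z|^3+|z|^{p+3}).\tag{A.2}$$

*Proof of Lemma 3.* The moment is jointly continuous and strictly convex in $\nu$. It equals one at $\nu=0$ and exceeds one at $\nu=1$. This gives the range of $\nu^*$, the strict inequalities and continuity. The limit as $g\to0$ follows from (A.2).

For monotonicity, fix $\nu\in(0,1)$. The function $j(z)=\frac12(|1+z|^\nu+|1-z|^\nu)-1$ is negative on $(0,1]$ and increasing on $[1,\infty)$, so it changes sign once, at some $z_0$. If $0<|g'|<|g|$, the ratio $l$ of the density of $|g'Z|$ to that of $|gZ|$ is decreasing. Hence $Ej(|g'Z|)\le l(z_0)\,Ej(|gZ|)$, and $\nu^*(g')\ge\nu^*(g)$. ∎

### A.2 Pathwise facts

Let $T=\inf\{t:|\theta_t-\theta_0|\ge r\}$, so that $\mathcal E_r=\{T=\infty\}$. The actions $x_{t+1}$ with $t<T$ lie within $Cr$ of one another. By (1), there is a deterministic $t_0$ such that $S_t\le Cr^2A_t$ whenever $t_0\le t<T$. We call these dates *active*. Put
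$$e=|D|+V/A,\qquad \rho=V^2/A.$$
Since $N=M(1+\phi D)+\phi V$, at active dates
$$\begin{gathered}e\le Cr,\qquad V/A\le Cr^2,\qquad M=(N-\phi V)(1+O(r)),\\ e\asymp\frac{|N|+V}{A},\qquad \Delta V\le e^2,\qquad|\Delta\theta|\le\frac{Ce|\eta|}{V}.\end{gathered}\tag{A.3}$$
If $n$ is active and $m\in[n,T]$ is finite, then
$$\sum_{n\le t<m}\frac{V_t^2}{A_t^2}\le Cr^2V_m,\qquad V_m\le C\Bigl(V_n+\sum_{n\le t<m}\frac{N_t^2}{A_t^2}\Bigr).\tag{A.4}$$
For the first bound, use $V_t\le Cr^2A_t$ when $A_t\le V_m/r^2$, and $V_t\le V_m$ otherwise. The second follows by summing $\Delta V\le C(N^2+V^2)/A^2$.

**Lemma A.1 (Brownian comparison).** *Let $W$ be a standard Brownian motion. Given the history at a finite stopping time $n$, and for $\lambda\in\mathbb R^2$ known at $n$, the variable $\sup_{t\ge n}|\lambda\cdot(\theta_t-\theta_n)|$ is stochastically dominated by $(\lambda^\top\Sigma_n\lambda)^{1/2}\sup_{s\le1}|W_s|$.*

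*Proof.* The increments of $\lambda\cdot\theta_t$ are conditionally centered Gaussian. Their variances $\lambda^\top(\Sigma_t-\Sigma_{t+1})\lambda$ are known at $t$ and sum to at most $\lambda^\top\Sigma_n\lambda$. Generate them as increments of one Brownian motion over successive intervals of these lengths, using an independent shock when a length is zero. By the strong Markov property, this construction has the correct law. ∎

### A.3 The adjusted gap

Put $\iota=0$ for a straight rule and $\iota=1$ for a curved one.

**Lemma A.2 (One step).** *At an active date $t$, on $\{T>t+1\}$, we have $N_{t+1}=N+\sigma\eta+R$, where $\sigma$ is known at $t$ and*
$$\Bigl|\sigma-\frac{\gamma_0N}{V}\Bigr|\le C\,\frac{r|N|+\iota\rho}{V},\qquad |R|\le C\,\frac{e|N|+\iota\rho}{V^2}\,\eta^2.$$

On $\{T=t+1\}$ we define $N_T=N+\sigma\eta$. The estimates then hold for every value of the shock.

*Proof.* Evaluate $\boldsymbol\tau,\mathbf n,\gamma,\kappa$ at $\theta_t$. By (3),
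$$\theta_{t+1}=\theta_t+s\boldsymbol\tau+s'\mathbf n,\qquad s=S\eta/\Lambda,\quad s'=N\eta/\Lambda.$$
Here $\Lambda=AV(1+O(r))$ and $|s|+|s'|\le Ce|\eta|/V$. On $\{T>t+1\}$ we also have $|s|+|s'|\le Cr$.

For arbitrary $s,s'$, write $\theta'=\theta_t+s\boldsymbol\tau+s'\mathbf n$ and $\delta=h(\theta')-h(\theta_t)$, and put
$$f(s,s')=M+A_{t+1}\delta+\phi(\theta')(S+2M\delta+A_{t+1}\delta^2).$$
By (2), $N_{t+1}=f(s,s')$. The function $f/A$ has bounded second derivatives near the origin, and $f_{s'}(0,0)=A(\gamma_0+O(r))$. Hence
$$f(s,s')-f(s,0)=s'f_{s'}(0,0)+O\bigl(A|s'|(|s|+|s'|)\bigr).$$
The first term is $(\gamma_0+O(r))N\eta/V$, with a coefficient known at $t$. The second is $O(e|N|\eta^2/V^2)$.

For a straight rule $f(s,0)=N$, and the proof is complete. In general, (A.1) and Taylor's theorem give
$$f(s,0)=N+\kappa Ss+As^2\bigl(\tfrac12\gamma\kappa+O(r)\bigr).\tag{A.5}$$
Assign $\kappa Ss$ to $\sigma\eta$ and the last term to $R$. The stated bounds follow from $S^2/A\le Ae^2\le C(e|N|+\rho)$. ∎

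**Lemma A.3 (Bounded precision).** *Fix $\underline V\le V'<V''$ and $0<\nu<\nu^*(\gamma_0/V')$. For small $r$, at active dates with $V'\le V_t\le V''$,*
$$E_t|N_{t+1}|^\nu\le(1-c)|N_t|^\nu+C\iota A_t^{-\nu}.\tag{A.6}$$
*If $\nu>1/2$ and $n$ is active with $V_n\ge V'$, then*
$$E_n\sum_{n\le t<T}e_t^2\,\mathbf 1\{V_t\le V''\}\le C\bigl(|N_n/A_n|^\nu+A_n^{1-2\nu}\bigr).\tag{A.7}$$

*Proof.* By Lemma A.2,
$$|N_{t+1}|\le|N|\,|1+\gamma_0\eta/V|+C(r|N|+\iota/A)(1+\eta^2).$$
Subadditivity of $z\mapsto z^\nu$ and Lemma 3 give (A.6). Iteration gives
$$E_n[|N_t|^\nu;\ t<T,\ V_t\le V'']\le(1-c)^{t-n}|N_n|^\nu+C\iota A_t^{-\nu}.$$
Now sum the bound $e_t^2\le C(|N_t/A_t|^\nu+A_t^{-2})$. ∎

Finally, put $q=N^2V/A^2$. Along the schedule described in Section 3.1, both $q$ and $\rho$ are of order one.

**Lemma A.4 (Reachable states).** *Suppose that $N_0\ne0$ or $K(\theta_0)\ne0$. Fix $\epsilon>0$ and $V^*>S_0$. For each of the following conditions, there are arbitrarily large $n$ such that, with positive probability, the condition holds and $\max_{t\le n}|\theta_t-\theta_0|<\epsilon$:*

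*(a) $|V_n-V^*|<\epsilon$ and $|N_n|<\epsilon A_n$;*

*(b) $q_n,\rho_n\in(1/10,1)$.*

*Proof.* Near $\theta_0$, the state depends continuously on finitely many shocks, which have a positive density. So it suffices to exhibit one sequence of shocks. If $N_0=0$, a small nonzero first shock makes $N_1\ne0$, because $f_s(0,0)=\kappa S\ne0$. It changes $\theta$ and $S$ arbitrarily little. We may thus assume $N_0\ne0$.

Zero shocks leave $\theta,M,S,N$ unchanged. Use them until a large date $m$. The next shock moves $\theta$ along the fixed vector $S\boldsymbol\tau+N\mathbf n$, along which $h$ has derivative $\gamma N\ne0$. For $0<y\le\sqrt m$, we can therefore change the action by $\sqrt{y/m}$ while moving $\theta$ by $O(m^{-1/4})$. By (2), this gives $M=\sqrt{ym}+O(1)$ and $S=S_0+y+o(1)$. Use zero shocks again until date $n$, so that $V_n=S-M^2/A_n$.

For (a), take $y=V^*-S_0$ and $n$ much larger than $m$. For (b), take $y=\sqrt m$ and $n=2m$. Then $q_n$ and $\rho_n$ both tend to $1/8$. ∎

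## Appendix B. Proofs for straight rules

By Lemma A.2 and (A.2), for $p>0$ and at active dates,
$$E_t|N_{t+1}|^p=|N|^p\Bigl\{1+V^{-2}\Bigl[\tfrac12p(p-1)\bigl(\gamma_0^2+O(r)\bigr)+O(e+V^{-1})\Bigr]\Bigr\}.\tag{B.1}$$
By (A.3), $V\Delta V=(1+O(r))(N-\phi V)^2V/A^2$. Since $V^3/A^2\le Cr^2\rho$,
$$V\Delta V=q+O(r)(q+\rho).\tag{B.2}$$
The same identity gives $V\Delta V\le C(q+V^3/A^2)$ and $q\le C(V\Delta V+V^3/A^2)$. Summing and using (A.4), we get, for active $n$ and $n\le m\le T$,
$$c\sum_{n\le t<m}q_t\le V_m^2\le C\Bigl(V_n^2+\sum_{n\le t<m}q_t\Bigr).\tag{B.3}$$

### B.1 A Lyapunov function

Define
$$F^\pm=|N|V^{\pm1/2}\bigl(q^{-1/4}\rho^{-3}+q^{-1/3}\rho+q^3\rho^{-2}\bigr),$$
$$H=q^{-1/4}\rho^{-3}(1+q)+q^{-1/3}\rho\,(1+\rho)+q^3\rho^{-2}(q+\rho).$$
Every term of $F^\pm$ and of $|N|H$ contains a positive power of $|N|$. We set these terms to zero at $N=0$, which is absorbing.

**Lemma B.1 (Drift inequality).** *We have $1+q+\rho+q^{1/2}\rho\le CH$. There are a compact set $\mathcal K\subset(0,\infty)^2$ and a threshold $\hat V\geq1$ such that, for small $r$, at active dates with $V\ge\hat V$,*
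$$E_t\Delta F^\pm\le|N|V^{\pm1/2-2}\bigl(-cH+C\mathbf 1_{\mathcal K}\bigr),\qquad \mathbf 1_{\mathcal K}\le CV\Delta V,$$
*where $\mathbf 1_{\mathcal K}$ is the indicator of $(q,\rho)\in\mathcal K$.*

*Proof.* Let $\lambda=\pm1/2$, and consider the monomial
$$|N|V^\lambda q^i\rho^j=|N|^{1+2i}\,V^{\lambda+i+2j}\,A^{-2i-j}.$$
By (B.1), (B.2) and $1/A=\rho/V^2$, its expected relative change is $V^{-2}$ times
$$\gamma_0^2\,i(1+2i)+(\lambda+i+2j)\,q-(2i+j)\,\rho+O(r+V^{-1})(1+q+\rho).$$
For both values of $\lambda$, the coefficients have the following strict signs.

| $(i,j)$ | constant | $q$ | $\rho$ |
|---|---|---|---|
| $(-1/4,-3)$ | $-$ | $-$ | $+$ |
| $(-1/3,1)$ | $-$ | $+$ | $-$ |
| $(3,-2)$ | $+$ | $-$ | $-$ |

For small $r$ and large $V$, the error does not change these signs. Hence
$$E_t\Delta F^\pm\le|N|V^{\lambda-2}\Bigl[-2cH+C\bigl(q^{-1/4}\rho^{-2}+q^{2/3}\rho+q^3\rho^{-2}\bigr)\Bigr].$$

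The exponents of the six terms of $H$ are the vertices of a convex hexagon, whose interior is given by
$$j>-3,\quad 4i-13j<42,\quad i+j<2,\quad 9i+10j<17,\quad i>-\tfrac13,\quad 48i+j>-15.$$
If $(i,j)$ is an interior point, then $q^i\rho^j\le H\exp\{-c\,|(\log q,\log\rho)|\}$ for some $c>0$.

The exponents $(-\frac14,-2)$, $(\frac23,1)$ and $(3,-2)$ of the three positive terms are interior. Outside a compact set $\mathcal K$, those terms therefore total at most $cH$, and on $\mathcal K$ they are bounded. The points $(0,0)$, $(1,0)$, $(0,1)$ and $(\frac12,1)$ are also interior, which gives the first assertion. Finally, $\mathcal K$ does not depend on $r$, so (B.2) bounds $V\Delta V$ below on $\mathcal K$ for small $r$. ∎

### B.2 Proof of Theorem 4(i)

In Steps 1 and 2, we condition on the history at an active date $n$ with $V_n\ge\hat V$.

*Step 1: the adjusted gap is nearly a martingale.* By (A.3), $e\le C(\sqrt{q/V}+\rho/V)$. So (B.1) with $p=1$ gives
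$$\bigl|E_t\Delta|N|\bigr|\le C|N|(eV^{-2}+V^{-3})\le C|N|V^{-5/2}H.\tag{B.4}$$
Put $G=|N|(1+V^{-1/4})+C_1F^-$. By Lemma B.1,
$$E_t\Delta G\le(C-cC_1)|N|V^{-5/2}H+\bigl(CC_1V^{-3/2}-cV^{-5/4}\bigr)|N|\Delta V.$$
Choose $C_1$ large and then enlarge $\hat V$, so that the right side is nonpositive. Then $G$, stopped at $T$, is a nonnegative supermartingale.

For $y\ge V_n$, let $t(y)$ be the date with $V_t\le y<V_{t+1}$, or $\infty$ if there is none. It is a stopping time, because $V_{t+1}$ is known at $t$. Hence
$$E_n[|N_{t(y)}|;\ t(y)<T]\le G_n.\tag{B.5}$$

*Step 2: occupation bounds.* For a stopping time $\tau\in[n,T]$, put
$$J^\pm(\tau)=E_n\sum_{n\le t<\tau}|N_t|V_t^{\pm1/2-2}H_t.$$
Summing Lemma B.1 and using $F^\pm\ge0$ gives
$$J^\pm(\tau)\le CF_n^\pm+CE_n\sum_{n\le t<\tau}|N_t|V_t^{\pm1/2-2}\,\mathbf 1_{\mathcal K}.\tag{B.6}$$
The last summand is at most $C|N_t|\int_{V_t}^{V_{t+1}}y^{\pm1/2-1}\,dy$, and $t=t(y)$ on this range of $y$. Let $T_v=\inf\{t\ge n:V_t>v\}$. Fubini's theorem and (B.5) give
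$$J^-(T)\le C\bigl(F_n^-+G_nV_n^{-1/2}\bigr),\qquad J^+(T\wedge T_v)\le C\bigl(F_n^++G_n\sqrt v\bigr).\tag{B.7}$$
Now $q=|N|V^{-3/2}q^{1/2}\rho\le C|N|V^{-3/2}H$. So (B.3) yields
$$v^2P_n(V_T>v)\le E_n\bigl[(V_T\wedge v)^2\bigr]\le C\bigl(V_n^2+F_n^++G_n\sqrt v\bigr).\tag{B.8}$$

*Step 3: the upper bound.* Let $n$ be the first date from $t_0$ on with $V_n\ge\hat V$. Fix $0<\nu<\min\{1/3,\nu^*(\gamma_0/\underline V)\}$, and shrink $r$ so that (A.6) holds on $[\underline V,\hat V+1]$. This restriction, like the earlier ones, depends only on $h$, $\theta_0$ and $\underline V$.

Since $\iota=0$, we get $E[|N_t|^\nu;\ n=t<T]\le C(1-c)^t$. On $\{n<T\}$, the precision $V_n$ is bounded by a constant, and $F_n^++G_n\le C|N_n|^\nu A_n^{C}$. So $V_n^2+F_n^++G_n$ is integrable on that event. Taking expectations in (B.8) proves the upper bound.

*Step 4: little mass is lost.* By Lemma A.4(b), there are arbitrarily large deterministic dates $n$ at which, with positive probability,
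$$n<T,\qquad|\theta_n-\theta_0|<r/3,\qquad q_n,\rho_n\in(1/10,1).$$
Condition on such a history. Then $V_n$ is as large as we wish, and (B.7) gives $J^-(T)\le C|N_n|V_n^{-1/2}$.

Let $T'\le T$ be the first date from $n$ on with $|\theta_t-\theta_n|\ge r/3$, and put $Y_t=|N_t|\,|\theta_t-\theta_n|^2$. Before $T'$, the increment $\Delta\theta$ has mean zero and size at most $Ce|\eta|/V$, while $|\Delta N|\le C|N|(1+\eta^2)/V$. Expanding the square and using (B.4) gives
$$E_t\Delta Y\le C|N|(eV^{-2}+V^{-3})\le C|N|V^{-5/2}H.$$
For a bounded stopping time $\tau\in[n,T']$, it follows that $E_nY_\tau\le CJ^-(T)$. Also $E_n|N_\tau|\ge|N_n|-CJ^-(T)$ by (B.4). On $\{\tau=T'\}$ we have $|N_\tau|\le9Y_\tau/r^2$. So, if $n$ is large enough,
$$E_n[|N_\tau|;\ \tau<T']\ge|N_n|/2.$$

Take $\tau=t(y)\wedge T'\wedge m$. The event $\{m<t(y)\wedge T'\}$ contributes at most $Cy^{5/2}E_n[|N_m|V_m^{-5/2}H_m;\ m<T]$. This tends to zero as $m\to\infty$, because $J^-(T)<\infty$. Therefore
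$$E_n[|N_{t(y)}|;\ t(y)<T']\ge|N_n|/2\qquad(y\ge V_n).\tag{B.9}$$

*Step 5: the lower bound.* Keep this $n$ fixed, and let $\tau=T'\wedge T_v$. Integrate (B.9) against $y^{-1/2}dy$ over $[V_n,v]$. Since $V\Delta V\le CH$,
$$|N_n|\bigl(\sqrt v-\sqrt{V_n}\bigr)\le E_n\sum_{n\le t<\tau}|N_t|V_t^{-1/2}\Delta V_t\le CJ^+(\tau).$$
On $\mathcal K$ we have $|N|V^{-3/2}=q^{1/2}/\rho\le Cq$. Thus (B.6) and (B.3) give $J^+(\tau)\le CF_n^++CE_nV_\tau^2$. Together with (B.8), for all large $v$,
$$c\sqrt v\le E_n\bigl[(V_{T'}\wedge v)^2\bigr]\le C\sqrt v,$$
uniformly over the histories of Step 4. For $L>1$ this implies
$$c\sqrt{Lv}\le C\sqrt v+L^2v^2P_n(V_{T'}>v).$$
A large fixed $L$ gives $P_n(V_{T'}>v)\ge cv^{-3/2}$.

On this event $t(v)<T'$. At date $t(v)$, the mean is within $2r/3$ of $\theta_0$, and $\operatorname{tr}\Sigma\le C/v$. By Lemma A.1, $\mathcal E_r$ then has conditional probability at least $1/2$ for large $v$. This proves the lower bound for large $v$, and monotonicity extends it to $v\ge1$. ∎

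### B.3 Proof of Theorem 4(ii)

The lower bound follows from part (i). For the upper bound we repeat Steps 1–3 with $T=\infty$. Here $N=M$, and exactly
$$N_{t+1}=N(1+g\eta),\qquad g=\gamma_0A_{t+1}/\Lambda,\qquad V\Delta V=qA/A_{t+1}.$$
Fix a small tolerance $r$ and put $z=\Delta V/V$. In this subsection, constants and the large thresholds $t_0$ and $\hat V$ may depend on $r$. Consider dates $t\ge t_0$ with $V\ge\hat V$.

Suppose that $z\le r$. Then (B.1) holds with $e$ replaced by zero, and (B.2) holds. These give Lemma B.1, and (B.4) without the term in $e$. Also $\Delta(V^2)\le3q$.

Suppose that $z>r$. Then $|N|\asymp A\sqrt{zV}$ and $q^3\rho^{-2}\asymp z^3V^2A^2$, and $E_t|N_{t+1}|^p\le(1+CV^{-2})|N|^p$. The first and third monomials of $F^\pm$ contain $V$ to a power at most $-1/2$, so in expectation they lose a fixed fraction of their value. The expected new value of the second is at most $C|N|V^{\pm1/2}V^2z^3$, which is negligible against the third. Hence
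$$E_t\Delta F^\pm\le-c|N|V^{\pm1/2}z^3V^2A^2.$$
For $F^-$, this decrease dominates $E_t\Delta|N|\le C|N|V^{-3}$. For $F^+$, it is at least $c\,\Delta(V^2)$.

So $G$ is again a supermartingale. At every date considered,
$$E_t\Delta F^+\le-c\,\Delta(V^2)+C|N|V^{-1/2}\Delta V\,\mathbf 1\{z\le r\}.$$
Summing up to $T_v$ and using (B.5) gives (B.8).

It remains to integrate at the entry date $n$ of Step 3. We have $|g|\le|\gamma_0|(1+1/A)^{1/2}/\underline V$, and $|g|$ is bounded below while $V_{t+1}\le\hat V$. For small $\nu$ and large $t_0$, Lemma 3 gives $E[|N_t|^\nu;\ n=t]\le C(1-c)^t$. The variable $\Xi=1+\sup_t|D_t|$ has all moments, by Lemma A.1. On $\{n=t\}$,
$$V_n\le C\Xi^2,\qquad F_t^++G_t\le C|N_t|^{\nu/2}(A_t\Xi)^C.$$
The Cauchy–Schwarz inequality and summation over $t$ finish the proof. ∎

### B.4 Proofs of Corollary 5 and Theorem 7(i)

*Proof of Corollary 5.* The moment criterion and the second estimate follow directly from Theorem 4. Given the entire history, $\beta$ has law $N(b_\infty,1/V_\infty)$ on $\{V_\infty<\infty\}$ (KKY, Lemma A.1(c)). By dominated convergence,
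$$\epsilon^{-1}P(|b_\infty-\beta|<\epsilon,\ \mathcal E_r)\to\sqrt{2/\pi}\;E[V_\infty^{1/2};\mathcal E_r]\in(0,\infty).\qquad∎$$

*Proof of Theorem 7(i).* Let $n$ be large and active. On $\mathcal E_r\cap\{L_\delta\ge n\}$, some later action differs from $x_{n+1}$ by more than $\delta/2$. If $V_n>n^{1/3}$, then $\operatorname{tr}\Sigma_n\le Cn^{-1/3}$. Since $h$ is Lipschitz near $\theta_0$, Lemma A.1 bounds the conditional probability of this event by $C\exp(-cn^{1/3})$.

For the other case, take $\nu$ as in Step 3. By (A.6) and (B.1), $E_t|N_{t+1}|^\nu\le(1-cV^{-2})|N|^\nu$ at all active dates. Hence
$$E[|N_n|^\nu;\ n<T,\ V_n\le n^{1/3}]\le C\exp(-cn^{1/3}).$$
By the maximal inequality for supermartingales, the same bound holds for the probability that $V_n\le n^{1/3}$ and $|N_t|>1$ at some active $t\ge n$.

On the remaining paths of $\mathcal E_r$ with $V_n\le n^{1/3}$, (A.4) gives $V_\infty\le Cn^{1/3}$. Then $|D_t|\le Cn^{1/3}/A_t$ for $t\ge n$. So $x_{t+1}=\bar x_t+D_t$ varies by $O(n^{-2/3})$ after date $n$, and $L_\delta<n$. ∎

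## Appendix C. Proofs for curved rules

### C.1 The upper bound in Theorem 6

There is nothing to prove if $\chi(V_0)=0$. Otherwise fix $\nu\in(1/2,\nu^*(\gamma_0/V_0))$. We show that $P(V_T>v)\le Cv^{1-2\nu}$ for small $r$. Put $\nu_1=\max\{\nu,3/4\}$ and $Q=(N^2+\rho^2)^{1/2}$.

*Step 1: a moment inequality.* We claim that there is $\hat V$ such that, for $p\in\{\nu,\nu_1\}$ and at active dates with $V\ge\hat V$,
$$E_tQ_{t+1}^p\le(1+Cr/A)\,Q^p+CA^{-p}.\tag{C.1}$$

By (A.3),
$$1+\frac{\Delta V}{V}\le\Bigl(1+\frac{CN^2}{A^2V}\Bigr)\Bigl(1+\frac{CV}{A^2}\Bigr),$$
and the square of the last factor is at most $1+1/A$. So $\tilde\rho=\max\{\rho_t,\rho_{t+1}\}$ satisfies
$$\tilde\rho\le C\rho,\qquad\tilde\rho^2\le\rho^2+CN^2V^3/A^4\le\rho^2+CrN^2/A.$$

Put $\tilde Q=(N^2+\tilde\rho^2)^{1/2}$ and $\psi(z)=(z^2+\tilde\rho^2)^{p/2}$. Then
$$|\psi'(N)|\le\tilde Q^{p-1},\qquad\psi''(N)=\tilde Q^{p-2}\bigl[-p(1-p)+O(\tilde\rho/\tilde Q)\bigr].$$
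The second-order Taylor remainder of $\psi$ at $N$ is $O(\tilde Q^{p-3}|z|^3)$ for every increment $z$, as one sees by treating $|z|\le\tilde Q/2$ and $|z|>\tilde Q/2$ separately. Lemma A.2 now gives
$$E_t\psi(N_{t+1})-\tilde Q^p\le\tilde Q^pV^{-2}\Bigl[-\tfrac12p(1-p)\gamma_0^2+C\bigl(r+V^{-1}+\tilde\rho/\tilde Q\bigr)\Bigr].$$
For small $r$ and large $V$, the right side is at most $C\rho^pV^{-2}\le CA^{-p}$. This proves (C.1). For $p=\nu$ and small $r$, (A.6) gives (C.1) also when $V\le\hat V$.

Take $r$ so small that $\prod_{s\le u<t}(1+Cr/A_u)\le(A_t/A_s)^{(1-\nu_1)/2}$. Iterating (C.1) gives, for $n>t_0$,
$$E[Q_n^\nu;\ n<T]\le Cn^{1-\nu},\qquad E[Q_n^{\nu_1};\ n<T]\le Cn^{1+\nu_1-2\nu}.\tag{C.2}$$
The second bound follows from the first because $Q_n\le Cn$.

*Step 2: growth after date $n$.* If $T\le n$, then $V_T\le Cn$. If $n<T$ and $V_n<\hat V$, the event $V_T>2\hat V$ requires the sum in (A.7), with $V''=2\hat V$, to exceed $\hat V$. By (C.2), this has probability at most $Cn^{1-2\nu}$.

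Now restrict to $\{n<T,\ V_n\ge\hat V\}$. Let $\tau$ be a stopping time with values in $[n,2^jn]$. Dividing (C.1) by the product above, optional stopping and (C.2) give
$$E[Q_\tau^{\nu_1};\ \tau<T,\ V_n\ge\hat V]\le C\,2^{j(1-\nu_1)}\,n^{1+\nu_1-2\nu}.$$
So the probability that $|N_t|>2^{2j/5}n$ at some active $t\in[n,2^jn]$ is at most $C\,2^{j(1-7\nu_1/5)}n^{1-2\nu}$. This is summable over $j\ge1$, because $\nu_1\ge3/4$.

Outside an event of probability $Cn^{1-2\nu}$, therefore, $|N_t|\le2n(t/n)^{2/5}$ at all active $t\ge n$. Then (A.4) gives $V_T\le Cn$. Taking $n$ to be a small multiple of $v$ proves the bound. ∎

### C.2 The lower bounds in Theorems 6 and 7

By Lemma 3, we can choose $V^*>S_0$, $\nu$ and $\nu_2$ with
$$\tfrac12<\nu<\nu^*(\gamma_0/V^*)<\nu_2,\qquad2\nu_2-1<\chi(S_0)+\epsilon.$$
Put $g=\gamma_0/V^*$. Constants below may depend on these choices.

*Step 1: amplifying blocks.* Let $\Pi_m=\prod_{i\le m}|1+g\eta_i|$. For $p$ strictly between $\nu^*(g)$ and $\nu_2$, we have $E\Pi_m^p\to\infty$. Hence there are $m$ and $L\ge2$ with $P(\Pi_m>2L)>L^{-\nu_2}$, since otherwise these moments would be bounded. Choose a compact set $\mathcal Z\subset\mathbb R^m$ of Gaussian measure at least $L^{-\nu_2}$ on which $\Pi_m\ge2L$. Each factor of $\Pi_m$ is bounded away from zero and infinity on $\mathcal Z$.

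For bounded shocks at active dates with $|V-V^*|\le3\zeta$, Lemma A.2 gives
$$N_{t+1}/N_t=1+g\eta+O\bigl(r+\zeta+(A_t|N_t|)^{-1}\bigr).$$
Choose $\zeta$ and $r$ small and $B$ large. Then a block of shocks in $\mathcal Z$ that starts from $|N|\ge B/A$ multiplies $|N|$ by at least $L$, provided that its dates are of this kind. During the block, $|N|$ stays within constant multiples of its starting value. We also take $\zeta$ and $r$ small enough for Lemma A.3 to apply to $\nu$ on $[V^*-\zeta,V^*+3\zeta]$.

Fix $d>0$, small relative to $r$ and $\zeta$.

*Step 2: quiet paths.* By Lemma A.4(a), with positive probability a deterministic date $n_0$ is active, with $|\theta_{n_0}-\theta_0|<r/8$ and $|V_{n_0}-V^*|<\zeta$, and with the right side of (A.7) as small as we wish. On this event, let $T^*$ be the first date $t\ge n_0$ at which
$$\sum_{s=n_0}^te_s^2>d^2\qquad\text{or}\qquad|\theta_t-\theta_{n_0}|\ge r/8.$$
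Off the event, put $T^*=0$.

Up to $T^*$, the precision is at most $V_{n_0}+d^2$. The martingale $\theta_t$ has conditional increment variance at most $Ce_t^2$. So (A.7), Markov's inequality and Doob's inequality give $P(T^*=\infty)>0$.

In Steps 3–5, fix a large date $t$ and condition on a history with $t<T^*$. Then $|D_t|\le d$ and $|N_t|\le2dA_t$.

*Step 3: curvature supplies a seed.* Suppose that $|N_t|<B/A_t$. Then $e_t=O(1/t)$ and $S_t=V_t+O(1/t)$. By (A.5) and the display before it, for bounded $\eta$ and as $t\to\infty$,
$$A_tN_{t+1}=\bigl(\tfrac12\gamma_0\kappa(\theta_0)+O(r)+o(1)\bigr)\eta^2+O(1+|\eta|),$$
where the last constant depends on $B$ and $V^*$. Since $\kappa(\theta_0)\ne0$ and $r$ is small, there is a fixed compact interval of large values of $\eta$ on which
$$B/A_t\le|N_{t+1}|\le C/A_t,\qquad|\Delta\theta|\le C/A_t.$$
Require the shock to lie in this interval. If $|N_t|\ge B/A_t$ already, skip this step.

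*Step 4: the burst.* Require successive blocks of shocks to lie in $\mathcal Z$, until the first block end $s$ with $|N_s|\ge10dA_t$. Along this run $|N|$ grows geometrically, so the gaps $e_u$ sum to at most $Cd+o(1)$, with $C$ independent of $d$. By (A.3) and induction, $V$ and $\theta$ move by at most $Cd+o(1)$. For small $d$, the conditions of Step 1 therefore persist, and $|\theta_s-\theta_0|<r/2$.

At most $2\log_Lt+C$ blocks are needed. So Steps 3 and 4 have conditional probability at least $ct^{-2\nu_2}$. By (A.3), they imply
$$|D_s|\ge9d,\qquad T^*\le s\le t+C\log t,\qquad|\bar x_s-\bar x_t|=o(1).$$

*Step 5: the new action persists.* Apply Lemma A.1 at date $s$ with $\lambda=(0,1)$ and with $\lambda=(1,\bar x_s)$. The two variances are $1/V_s\le1/V_0$ and $1/A_s\to0$. Brownian motion stays in any given neighborhood of zero for a bounded time with positive probability. So, with conditional probability bounded below independently of $t$, the mean stays so close to $\theta_s$ that $\mathcal E_r$ holds and all later actions are within $d$ of $x_{s+1}$.

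In that case $|x_\infty-\bar x_s|\ge8d$. For $u\ge s$, $V_u-V_0$ is the sum of squared deviations of past actions from $\bar x_u$, including the prior weight $A_0$ at $\bar x_0$. Hence $V_u\ge A_s(\bar x_u-\bar x_s)^2$, and $V_\infty\ge64d^2t$. Also $|x_\infty-x_{t+1}|\ge7d-o(1)$, so $L_d\ge t$.

*Step 6: summation.* For each large $t$, we have found an event of probability at least $cP(T^*=\infty)\,t^{-2\nu_2}$ on which $\mathcal E_r$ holds and
$$V_\infty\ge64d^2t,\qquad L_d\ge t,\qquad t<T^*\le t+C\log t.$$
By the last property, the dates in $[n,2n]$ provide at least $cn/\log n$ disjoint such events. Therefore
$$P\bigl(V_\infty\ge64d^2n,\ L_d\ge n,\ \mathcal E_r\bigr)\ge\frac{c\,n^{1-2\nu_2}}{\log n}.$$
Since $2\nu_2-1<\chi(S_0)+\epsilon$, this proves both lower bounds, with $\delta=d$. The event $\mathcal E_r$ increases with $r$, so the lower bound on the tail holds for every $r>0$ and every $\epsilon>0$. The moment statement in Theorem 6 then follows from $\chi(S_0)<1$. ∎
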